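# Flatness and Exact Recovery: The Flattest Homogeneous Network Is the Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardhan, Taheri and Mazumdar (2026) argue that the flattest interpolators of a two-layer homogeneous network, those of least Hessian trace, generalize on multi-index data. Their bounds treat one fixed set of inner weights at a time, so they do not cover the actual minimizer, which depends on the sample. We determine this minimizer. Let the activation be $\mathrm{ReLU}^c$ with $c>3/2$, and let a teacher with $r$ neurons label Gaussian inputs in $\mathbb R^d$. We prove that every flattest interpolator, however wide, consists entirely of exact copies of the teacher's neurons. Without biases this takes $\tilde O(rd)$ samples, the parameter count of the teacher. With biases it takes $\tilde\Theta(r^{c/(c-1)}d)$ samples. The degree $3/2$ is a true threshold: for $1<c<3/2$, the teacher is not flattest among wide networks even with $d^{3/2}$ samples.

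## 1 Introduction

An overparameterized network has many interpolators, and a long-standing hypothesis says that the flat ones generalize (Hochreiter and Schmidhuber, 1997). Dinh et al. (2017) observed that rescaling a homogeneous network changes its flatness but not its predictions. Vardhan et al. (2026) responded by passing to the *flattest* interpolators, for activations of any degree $c\ge1$.

Their analysis replaces flatness by a norm of the outer weights. This is accurate when the inner weights are independent of the sample, and they leave a guarantee for all flattest interpolators open. The difficulty is real. A minimizer can point neurons at individual samples, or use biases to switch neurons off on almost all samples. For ReLU with biases, this produces flattest interpolators that only memorize (Wen et al., 2023).

We study the minimizer itself and ask two questions.

> **Q1:** *Is every flattest interpolator equal to the network that generated the labels?*
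>
> **Q2:** *How does the number of samples required depend on the activation and on the biases?*

### 1.1 Main Contributions

**Flattest Interpolators Are the Teacher.** The answer to Q1 is yes.

**Informal Theorem 1** (Thms. 1–3). *Let $c>3/2$. Given $\tilde O(rd)$ samples without biases, or $\tilde O(r^{c/(c-1)}d)$ samples with biases, every neuron of every flattest interpolator is a copy of a teacher neuron, and the population loss is zero. For $r=1$ and $c\ge3$, this happens as soon as the teacher is the only single neuron that fits the data.*

There is no upper limit on the student's width and no restriction on its weights. The teacher may have outer weights of both signs and non-orthogonal directions. Without biases, the result is stable under constant label noise.

**The Conditions Are Sharp.** Two converses complete the answer to Q2.

**Informal Theorem 2** (Thms. 4–5). *With biases, the exponent $c/(c-1)$ cannot be improved. For $1<c<3/2$, with or without biases, wide networks contain an interpolator flatter than the teacher throughout $d\le n\le d^{3/2}$.*

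### 1.2 Comparison to Related Works

Vardhan et al. (2026) obtain a population loss bound of order $n^{-1/2}$ at best, for fixed inner weights, $O(1)$ orthonormal teacher directions and vanishing noise. They allow two-sided activations and a small approximation error, which we do not. Our starting point, the first part of Lemma 1, is their formula for the optimal rescaling.

The closest exact result is due to Ding et al. (2024). They show that flattest bias-free quadratic networks recover the teacher's function from $O(rd)$ samples. Their reduction to nuclear norm minimization is specific to matrix problems. Wu and Su (2023) and Wen et al. (2023) bound the population loss of flat bias-free ReLU networks by comparing flatness to a norm. Wen et al. also recover XOR with a batch-normalized network, on a structured training set. Gatmiry et al. (2024) prove that sharpness minimization collapses all neurons on the sample when $n\le d$ and the outer layer is frozen, and they observe clustering experimentally for $n>d$. We know of no earlier exact recovery theorem for trace minimizers of a non-polynomial network from i.i.d. samples.

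Exact recovery by *norm* minimization is known for ReLU teachers (Akiyama and Suzuki, 2021; Wang et al., 2022). We borrow the split into near and far neurons and the use of two certificates from Candès and Fernandez-Granda (2013). We borrow population certificates and Hermite test functions from Zhou and Ge (2024). The new difficulty is that flatness depends on the sample and is not uniformly close to its population version.

**Organization.** Section 2 gives the setup. Sections 3 and 4 state the results, Section 5 sketches the proofs, and Section 6 concludes. The appendices contain complete proofs.

## 2 Setup

**Notation.** $P$ and $P_n$ denote population and sample averages, $\|\cdot\|_q$ of a function is its $L^q(P)$ norm, and $|\cdot|$ is the Euclidean norm. $Z$ is standard normal with density $\phi$. Constants $C$ depend only on $c$ and on $\kappa$ below, and may change between lines. $\tilde O$ hides logarithms.

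**Data, Model & Losses.** Let $\sigma(z)=\max(z,0)^c$ with $c>1$. The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$ with $d\geq 2$. Except in Theorem 2, the labels are $y_i=f^\star(x_i)$, where
$$f^\star(x)=\sum_{l=1}^r a_l^\star\,\sigma(\langle\theta_l^\star,x\rangle).$$

**Assumption 1 (Teacher).** The $\theta^\star_l$ are unit vectors whose Gram matrix has eigenvalues in $[1/\kappa,\kappa]$, and $\rho:=\min_l|a_l^\star|/\|a^\star\|_1>0$.

This assumption holds throughout. A student neuron has inner weight $u=(\theta,b)$ and preactivation $z_u=\langle u,\tilde x\rangle$. With biases, $\tilde x=(x,1)$. Without biases, $\tilde x=(x,0)$ and $b=0$. Put $u_l^\star=(\theta_l^\star,0)$. For weights $w=(a_j,u_j)_{j\le m}$, the network and its losses are
$$h=\sum_{j=1}^m a_j\sigma(z_{u_j}),\qquad F_S(w)=\tfrac12P_n(y-h)^2,\qquad F(w)=\tfrac12P(y-h)^2 .$$
The flatness is $\Upsilon(w)=P_n|\nabla_wh|^2$. Since $h$ is continuously differentiable in $w$, the Hessian of $F_S$ exists at every interpolator and has trace $\Upsilon(w)$. A *flattest interpolator* minimizes $\Upsilon$ over all interpolators of width $m$.

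**Definition 1 (Replica).** A network is a *replica* if $h=f^\star$ and, for each $j$, there is an $l$ such that $u_j$ is a positive multiple of $u_l^\star$ and $a_ja_l^\star>0$. Let $\Upsilon^\star$ be the least flatness of a replica of width $m$.

### 2.1 Flatness under Rescaling Symmetry

Let $p=2c/(c+1)\in(1,2)$ and define
$$B_1(u)=\frac{P_n\sigma(z_u)^2}{N_1},\qquad B_2(u)=\frac{P_n[\sigma'(z_u)^2|\tilde x|^2]}{N_2},\qquad B=B_1^{1/(2c)}B_2^{1/2}.$$
Define $\bar B_1,\bar B_2,\bar B$ with $P$ in place of $P_n$. The normalizers $N_1\asymp1$ and $N_2\asymp d$ are chosen so that $\bar B_k(u_l^\star)=1$.

The *cost* of neuron $j$ is $|a_j|B(u_j)$. It is invariant under the rescaling $(a,u)\mapsto(\alpha^{-c}a,\alpha u)$. Let $V$ be the total cost of a network and $V^\star$ that of the teacher.

**Lemma 1 (Flatness and Cost).** *There is a number $K>0$, independent of $w$ and $m$, such that*
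$$\Upsilon(w)\ge K\sum_j\big(|a_j|B(u_j)\big)^p\ge Km^{1-p}V^p .$$
*If all costs are positive, some rescaling makes the first inequality tight. Conversely, take a network with $k<m$ neurons and total cost $V$. Its sample values are attained at width $m$ with flatness at most $K(m-k)^{1-p}V^p$.*

## 3 Flattest Interpolators Are Replicas of the Teacher

Set $\gamma=1$ without biases and $\gamma=c/(c-1)$ with biases.

**Theorem 1 (Exact Recovery).** *Let $c>3/2$ and $n\ge Cr^\gamma d\log^C(3r)$. With probability at least $1-C/n-2ne^{-d/16}$, the following holds simultaneously for all $m\ge Cr/\rho^2$. A flattest interpolator exists, and every flattest interpolator is a replica. In particular, its population loss is zero.*

For fixed $r$, the sample size is $O(d)$ with no logarithm. For squared ReLU it is $\tilde O(rd)$ without biases and $\tilde O(r^2d)$ with them.

With biases, exact minimality matters. Spending one neuron on a halfspace that misses the sample raises flatness by a factor of only $1+O(r/m)$, yet it can make $F$ arbitrarily large. Without biases, the conclusion is stable.

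**Theorem 2 (Noise and Approximate Minimizers).** *Consider the model without biases, with $c$ and $n$ as in Theorem 1. Let $y=f^\star(x)+\xi$ with independent $\xi\sim\mathcal N(0,\zeta^2)$. With the probability in Theorem 1, for all $m\ge2r$ and $\varepsilon_1,\varepsilon_2\ge0$, every $w$ with $\Upsilon(w)\le(1+\varepsilon_1)\Upsilon^\star$ and $F_S(w)\le\frac12P_n\xi^2+\varepsilon_2$ satisfies*
$$F(w)-\frac{\zeta^2}{2}\le C\Big(\varepsilon_1+\frac rm\Big)^2\|a^\star\|_1^2+C\Big(r\varepsilon_2+\frac{\zeta^2r^2d}{n}\Big)\log^Cn .$$

Thus, for fixed $r$, any sufficiently wide network that is as flat as the teacher and fits as well has excess loss $\tilde O(\zeta^2d/n)$. This is the constant-noise regime that Vardhan et al. ask about.

For a single neuron we can locate the threshold exactly.

**Theorem 3 (Single-Index Models).** *Let $r=1$, $c\ge3$ and $d\ge C$. Put $k=d$ without biases and $k=d+1$ with biases. With probability at least $1-C/n$, if at least $k$ labels are nonzero, then at every width $m\ge1$ flattest interpolators exist and are replicas.*

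If fewer than $k$ labels are nonzero, moving $u_1^\star$ slightly in a direction orthogonal to those samples gives other interpolating neurons. So extra width costs no samples at all.

## 4 Too Few Samples or Too Low a Degree Prevent Recovery

We say that *the teacher is not flattest* at width $m$ if some interpolator of that width is strictly flatter than every network of that width with $h=f^\star$.

**Theorem 4 (The Price of Biases).** *Consider the model with biases and any $c>1$. Let the $\theta_l^\star$ be orthonormal, with $a^\star_l\in\{\pm1\}$ and $\sum_la_l^\star=0$. Suppose $C\le d\le n$ and $n\log n\le r^{c/(c-1)}d/C$. With probability at least $1-C/n$, the teacher is not flattest at any width $m\ge n$.*

The exponent diverges as $c\downarrow1$, in line with the failure of ReLU found by Wen et al. (2023).

**Theorem 5 (The Threshold $3/2$).** *Fix $1<c<3/2$ and $r,a^\star,\kappa$. Let $d\to\infty$ with $d\le n\le d^{3/2}$. In either model, with probability tending to one, the teacher is not flattest at any width $m\ge n^3$.*

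## 5 Proof Sketches

**Proof Sketch of Thms. 1 and 2.** We cannot replace $B$ by $\bar B$. Take $c>2$, a fixed teacher and $n\asymp d$. The matrix with entries $\sigma(\langle x_i,x_k\rangle/|x_i|)$ has diagonal of order $d^{c/2}$ and is diagonally dominant. The unit neurons $x_i/|x_i|$ therefore interpolate with $\|a\|_1=o(1)$. Only their large *empirical* cost excludes them.

The proof has three steps.

1. In the population, cost grows linearly with a suitable distance $D$ from the teacher, up to a multiple of $P|h-f^\star|$ (Lemma 2).
2. A neuron that is atypically large on the sample pays for it in empirical cost (Lemma 3). Near the teacher this must hold to second order. It follows from
$$(\sigma'^2)''=\frac{2(2c-3)}{c-1}\,(\sigma'')^2, \tag{1}$$
whose coefficient is positive exactly when $c>3/2$.
3. Because $p>1$, an idle neuron is always better used as another copy of a teacher neuron. This removes neurons that the sample cannot see.

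**Proof Sketch of Thms. 3–5.** For Theorem 3, cost has a global supporting hyperplane at the label vector. Theorem 4 memorizes blocks of about $d/\log n$ samples with rarely active neurons. Theorem 5 uses the concavity in (1) to split a teacher neuron profitably.

## 6 Conclusion

For degree above $3/2$, minimizing the Hessian trace identifies the teacher neuron by neuron. Several questions remain open.

**Algorithms:** Our results concern global minimizers. They do not show that SGD or SAM finds them.

**Other models:** We have not treated the endpoint $c=3/2$, teachers with biases, or two-sided activations.

**Below the thresholds:** Theorems 4 and 5 rule out exact recovery but do not determine the population loss.

## A Preliminaries

### A.1 Proof of Lemma 1

After rescaling by $\alpha$, a neuron contributes $\alpha^{2c}N_1B_1+\alpha^{-2}a^2N_2B_2$ to $\Upsilon$. The infimum over $\alpha>0$ is $K(|a|B)^p$, where
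$$K=\big(c^{1/(c+1)}+c^{-c/(c+1)}\big)N_1^{1/(c+1)}N_2^{c/(c+1)}.$$
It is attained when the cost is positive. The second inequality is Jensen's.

For the converse, discard the neurons of zero cost, which vanish on the sample. Split each neuron of cost $v$ into $\lceil(m-k)v/V\rceil$ equal copies. This uses at most $m$ neurons, each of cost at most $V/(m-k)$. Fill the remaining places by splitting further, and rescale optimally. ∎

### A.2 Standard Tools

We use Rademacher symmetrization and contraction, and the following results. Put $\ell=\log(n/d)$ and $\tau=\ell d/n$. For $n\ge3d$ we have $e^{-n\tau}\le1/n$.

**(T1)** (Boucheron et al., 2005, Thm. 5.1, with Sauer's lemma.) Let $n\geq3d$. For a class of sets of VC dimension $O(d)$, with probability at least $1-e^{-n\tau}$, every member satisfies $|P_nA-PA|\le C(\sqrt{\tau PA}+\tau)$.

**(T2)** (Bousquet, 2002.) For a class of functions bounded by $M$ with $L^2$ norms at most $s$, the supremum $W$ of $|(P_n-P)\psi|$ satisfies $W\le2\mathbb EW+C(s\sqrt{t/n}+Mt/n)$ with probability at least $1-e^{-t}$.

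**(T3)** A $k\times d$ standard Gaussian matrix has singular values between $\sqrt d-\sqrt k-t$ and $\sqrt d+\sqrt k+t$ with probability at least $1-2e^{-t^2/2}$. For $k\ge2$, a centered $L$-Lipschitz function of $x$ has $\|g\|_k\le CL\sqrt k$, and a polynomial of degree at most four has $\|g\|_k\le k^2\|g\|_2$.

**(T4)** (Ricard and Xu, 2016.) On a probability space, $\|v\|_q^2\ge(\mathbb Ev)^2+(q-1)\|v-\mathbb Ev\|_q^2$ for $1<q\le2$.

### A.3 Distance to the Teacher

Fix a small constant $\varepsilon_0\le1/(2\kappa)$, to be chosen in Appendix C. Since $|\langle\theta_l^\star,\theta_{l'}^\star\rangle|\le1-1/\kappa$ for $l\neq l'$, the balls of radius $\varepsilon_0$ about the points $\pm u_l^\star$ are disjoint.

Rescale the network so that $|\theta_j|=1$ whenever $\theta_j\ne0$. Put $s_l=\operatorname{sign}a_l^\star$. Neuron $j$ is *attached* to $l$, written $j\in J_l$, if $\Delta_j:=u_j-u_l^\star$ has norm at most $\varepsilon_0$ and $s_la_j>0$. Let $J_0$ contain the other neurons. Define
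$$\alpha_l=\sum_{J_l}|a_j|-|a_l^\star|,\qquad v_l=\sum_{J_l}|a_j|\Delta_j,\qquad Q_l=\sum_{J_l}|a_j||\Delta_j|^2,$$
$$D_l=|\alpha_l|+|v_l|+Q_l,\qquad D_0=\sum_{J_0}|a_j|\bar B(u_j),\qquad D=\sum_{l=0}^rD_l .$$
For a function $X$ on the ball about $u_l^\star$, Taylor's theorem gives
$$L_lX:=\sum_{J_l}|a_j|X(u_j)-|a_l^\star|X(u_l^\star)=\alpha_lX(u_l^\star)+\langle\nabla X(u_l^\star),v_l\rangle+O(\|X\|_{C^2})Q_l. \tag{2}$$
Here Hessians are measured in operator norm. In particular, $|L_lX|\le\|X\|_{C^2}D_l$. The functions $\bar B_k$ and $\bar B$ depend only on $(|\theta|,b)$, and their derivatives on these balls are bounded uniformly in $d$.

With $z_l=z_{u_l^\star}$, the error $f=h-f^\star$ equals
$$\sum_ls_l\big[\alpha_l\sigma(z_l)+\sigma'(z_l)z_{v_l}\big]+\sum_l\sum_{J_l}a_j\int_0^1(1-t)\sigma''(z_l+tz_{\Delta_j})z_{\Delta_j}^2\,dt+\sum_{J_0}a_j\sigma(z_{u_j}). \tag{3}$$
For $c>3/2$ there is $q_0>2$ such that $\|\sigma''(z_u)\|_{q_0}\le C$ on these balls.

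## B Main Proofs

### B.1 Growth of the Cost

The next two lemmas are proved in Appendix C. Both assume $c>3/2$. Put $\Lambda=\sqrt r\log^2(3r)$ and $\bar V=\sum_j|a_j|\bar B(u_j)$.

**Lemma 2 (Population Growth).** *Every network satisfies $\bar V-\|a^\star\|_1\ge D/C-C\Lambda P|f|$.*

For suitable constants $C_1,C_2$, call $u$ *rare* if $\pi(u):=P(z_u>0)<\tau\ell^{C_1}$, and put $\delta=(d/n)^{1/(2\gamma)}\ell^{C_2}$. When $n/d$ is large, attached neurons are not rare, and without biases only $u=0$ is rare.

**Lemma 3 (From the Population to the Sample).** *For each small $\eta>0$ there is $C_\eta$ such that, if $n\ge C_\eta rd$, the following hold with probability at least $1-C_\eta/n-2ne^{-d/16}$.*

*(a) Every rare $u$ has $P_n\sigma(z_u)\le\delta B(u)$.*

*(b) Every other $u$ has $R_0(u):=B(u)-(1-\eta)\bar B(u)\ge0$.*

*(c) On the ball about $u_l^\star$ we have $B=\bar B+X_l+R_l$, where $\|X_l\|_{C^2}\le C\eta$, $R_l\ge0$ and $R_l(u_l^\star)=0$.*

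*(d) For every network without rare neurons, with $R=\sum_{l=0}^r\sum_{J_l}|a_j|R_l(u_j)$,*
$$P|f|\le P_n|f|+\delta(D+R).$$
*For given i.i.d. symmetric $\xi_i\in[-1,1]$, independent of the inputs, also $|P_n\xi f|\le\delta(D+R)$.*

For an arbitrary network, compute $D$, $R$, $\bar V$ and $f$ after deleting its rare neurons. Let $V_{\rm rare}$ be the cost of the deleted neurons, and put $U=D+R+V_{\rm rare}$.

Partition *all* the neurons into $r$ groups. Group $l\ge2$ is $J_l$, and group 1 contains the rest. Let $M_l$ be the cost of group $l$, and put $M_l^\star=|a_l^\star|B(u_l^\star)$.

**Proposition 1.** *Let $\eta$ be a small enough constant and $n$ be as in Theorem 1. On the event of Lemma 3, all networks and all $\lambda_l\in[1-\eta,1+\eta]$ satisfy*
$$\sum_l\lambda_l(M_l-M_l^\star)\ge U/C-C\Lambda P_n|h-f^\star|,\qquad M_l\ge M_l^\star-CU. \tag{4}$$

*Proof.* The second bound follows from (c) and (2). For the first, note that $\bar V-\|a^\star\|_1=\sum_lL_l\bar B+D_0$. Parts (b) and (c), with (2), give
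$$\sum_l\lambda_l(M_l-M_l^\star)\ge\bar V-\|a^\star\|_1-C\eta D+\tfrac12(R+V_{\rm rare}).$$
Parts (a) and (d) give $P|f|\le P_n|h-f^\star|+\delta U$. By Lemma 2, the right side above is therefore at least
$$(1/C-C\eta-C\Lambda\delta)U-C\Lambda P_n|h-f^\star|.$$
Choose $\eta$ small. The assumption on $n$ then makes $\Lambda\delta$ as small as needed. ∎

### B.2 Exact Recovery: Proof of Theorem 1

By (c), $B(u_l^\star)\in[1/2,2]$, so $M_l^\star\ge\rho V^\star/4$. By Lemma 1 and its proof, $\Upsilon^\star$ is attained, and
$$\Upsilon^\star=K\min\sum_lm_l^{1-p}(M_l^\star)^p\le K(m-r)^{1-p}(V^\star)^p, \tag{5}$$
where the minimum is over positive integers $m_l$ summing to $m$. It suffices to show that every interpolator with $\Upsilon(w)\le\Upsilon^\star$ is a replica.

**The group sizes are nearly proportional to the costs.** Lemma 1 and (5) give $V\le(1+Cr/m)V^\star$. Applying (4) with $\lambda_l=1$ gives $U\le CrV^\star/m$. Hence $M_l\ge(1-Cr/(m\rho))M_l^\star>0$.

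Now let $m_l\ge1$ be the size of group $l$. Jensen's inequality within each group gives
$$K\sum_lm_l^{1-p}M_l^p\le\Upsilon(w)\le\Upsilon^\star\le K\sum_lm_l^{1-p}(M_l^\star)^p. \tag{6}$$
Put $t_l=mM_l^\star/(m_lV^\star)$, so that $\sum_l(m_l/m)t_l=1$. By (5), (6) and the lower bound on $M_l$,
$$\sum_l(m_l/m)t_l^p\le1+Cr/(m\rho).$$
Let $\varphi(t)=t^p-1-p(t-1)\ge0$. Then $\sum_l(m_l/m)\varphi(t_l)\le Cr/(m\rho)$. Since $m_l/m\ge\rho/(4t_l)$, we get $\varphi(t_l)/t_l\le Cr/(m\rho^2)$.

The function $\varphi(t)/t$ is bounded away from zero outside any neighborhood of 1. The assumption on $m$ therefore gives $|t_l^{p-1}-1|\le\eta$.

**The distance is zero.** By (6), convexity, and (4) with $\lambda_l=t_l^{p-1}$,
$$0\ge\sum_lm_l^{1-p}\big(M_l^p-(M_l^\star)^p\big)\ge p\Big(\frac{V^\star}m\Big)^{p-1}\sum_lt_l^{p-1}(M_l-M_l^\star)\ge p\Big(\frac{V^\star}m\Big)^{p-1}\frac UC .$$
So $U=0$. Every attached neuron equals its teacher neuron, every $\alpha_l$ is zero, and all other neurons have zero cost.

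**There are no other neurons.** We now have $M_l=M_l^\star$, so (6) is a chain of equalities. By strict convexity, all neurons in group 1 have the same positive cost. Hence every neuron is attached, and $w$ is a replica. ∎

### B.3 Stability: Proof of Theorem 2

With probability at least $1-2/n$, all $|\xi_i|$ are at most $\bar\zeta=2\zeta\sqrt{\log n}$. Apply Lemma 3(d) to the noise truncated at this level. Without biases $f=h-f^\star$, and the condition on $F_S$ gives
$$P_nf^2\le2P_n\xi f+2\varepsilon_2\le2\bar\zeta\delta U+2\varepsilon_2 .$$
Lemma 1 and (5) give $V-V^\star\le C(\varepsilon_1+r/m)\|a^\star\|_1$. Substitute both bounds into (4) with $\lambda_l=1$ and solve for $U$:
$$U\le C\big[(\varepsilon_1+r/m)\|a^\star\|_1+\Lambda\sqrt{\varepsilon_2}+\Lambda^2\bar\zeta\delta\big].$$
Without biases, (3) gives $\|f\|_2\le CD$. Finally, $F(w)-\zeta^2/2=\|f\|_2^2/2$. ∎

### B.4 Single-Index Models: Proof of Theorem 3

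We may take $a_1^\star=1$. Put $\alpha=1/c$ and $q=2-2\alpha\in[4/3,2)$. On $I=\{i:y_i>0\}$, define probability vectors $\mu_i\propto y_i^2$ and $\nu_i\propto y_i^q|\tilde x_i|^2$.

**A condition on the sample.** We claim that, with probability at least $1-C/n$,
$$\mathbb E_\mu(\nu/\mu-1)^2<1,\qquad\mathbb E_\nu(\mu/\nu-1)^4<1. \tag{7}$$
The ratio $\mu/\nu$ is proportional to $\varrho=dz_1^2/|\tilde x|^2$. Both quantities in (7) are continuous functions of the averages
$$P_n\big[1_{z_1>0}\,z_1^{2c-2}(|\tilde x|^2/d)\,\varrho^j\big],\qquad -1\le j\le4.$$
For large $d$ the summands have bounded variance. As $d\to\infty$, their means converge to those obtained by replacing $|\tilde x|^2/d$ with 1.

In that limit, $\varrho$ has under $\nu$ the chi-square law with $k'=2c-1\ge5$ degrees of freedom. The two quantities become $2/(k'-2)\le2/3$ and $12(k'+4)/k'^3\le108/125$. Chebyshev's inequality proves the claim.

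**A supporting hyperplane.** Under (7), every $v\ge0$ on $I$ satisfies
$$\|v\|_{L^2(\mu)}^\alpha\|v\|_{L^q(\nu)}^{1-\alpha}\ge\mathcal L(v):=\alpha\mathbb E_\mu v+(1-\alpha)\mathbb E_\nu v, \tag{8}$$
strictly unless $v$ is constant. To see this, take $v$ nonconstant, normalize $\mathbb E_\nu v=1$, and write $\mathbb E_\mu v=1+t$.

Suppose $t\le0$. Cauchy–Schwarz and (7) give $t^2<\operatorname{Var}_\mu v$. Hence
$$\mathbb E_\mu v^2>1+2t+2t^2\ge e^{2t}\ge(1+\alpha t)^{2/\alpha}.$$
Together with $\|v\|_{L^q(\nu)}\ge1$, this proves (8).

Suppose $t>0$. Hölder's inequality and (7) give $t=\mathbb E_\nu[(\mu/\nu-1)(v-1)]<\|v-1\|_{L^q(\nu)}$. Since $q-1\ge\alpha$, (T4) shows that the left side of (8) exceeds
$$(1+t)^\alpha(1+\alpha t^2)^{(1-\alpha)/2}.$$
This is at least $1+\alpha t$, because the logarithm of the ratio vanishes at 0 and has derivative
$$\alpha(1-\alpha)t\Big[\frac1{1+\alpha t^2}-\frac1{(1+t)(1+\alpha t)}\Big]\ge0 .$$

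**Conclusion.** For an interpolator, let $v^{(j)}_i=\sigma(\langle u_j,\tilde x_i\rangle)/y_i$ on $I$. The ratio $B(u_j)/B(u_1^\star)$ is at least the left side of (8) at $v^{(j)}$. Since $\sum_ja_jv^{(j)}=1$,
$$V/V^\star\ge\sum_j|a_j|\mathcal L(v^{(j)})\ge1 .$$
So $\Upsilon\ge Km^{1-p}(V^\star)^p$, and $m$ equal copies of the teacher attain this bound.

Equality forces every neuron to have positive cost, $a_j>0$ and $v^{(j)}$ a positive constant. If $|I|\ge k$, the vectors $(\tilde x_i)_{i\in I}$ almost surely span the weight space. Each $u_j$ is then a positive multiple of $u_1^\star$. ∎

### B.5 The Price of Biases: Proof of Theorem 4

**Networks that compute $f^\star$.** Suppose $h=f^\star$. Let $a_l^\pm$ be the total coefficients of its normalized neurons $\pm u_l^\star$. Near a generic point of $(\theta_l^\star)^\perp$, all other neurons are smooth. So $(a_l^+-a_l^\star)\sigma(z)+a_l^-\sigma(-z)$ is infinitely differentiable at 0, which gives
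$$|a_l^+-a_l^\star|=|a_l^-|,\qquad\text{with both sides zero if }c\notin\mathbb N. \tag{9}$$
Averages of nonnegative variables with bounded variance have exponential lower tails. Thus all $B(\pm u_l^\star)\ge1/2$ with probability at least $1-Cre^{-n/C}$. Every network computing $f^\star$ then has $V\ge r/2$.

**A cheaper interpolator.** We fit the data in blocks, in the spirit of Baum (1988). Since $r\le d$, $n$ is at most polynomial in $d$. Divide the sample into $\lceil n/k\rceil$ blocks of size at most $k=\lfloor d/(200\log n)\rfloor\ge8$.

For each block $I$ and each sign $\pm$, let $\theta$ be the least-norm solution of
$$\langle\theta,x_i\rangle=1+\varepsilon(\pm y_i)_+^{1/c}\quad(i\in I),\qquad\varepsilon=\big(1+\max_I|y_i|^{1/c}\big)^{-1}.$$
By (T3), $|\theta|^2\le16k/d$ except with probability $2e^{-d/C}$. The vector $\theta$ is independent of the samples outside $I$. Given this norm bound, each of them has $\langle\theta,x_i\rangle\ge1$ with probability at most $n^{-6}$.

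Off these events, the neuron $u=(\theta,-1)$ with $a=\pm\varepsilon^{-c}$ outputs $\pm(\pm y_i)_+$ on $I$ and zero on the rest of the sample. Together these neurons interpolate, and there are at most $m/2$ of them.

If all $|x_i|^2\le2d$, Hölder's inequality bounds the cost of each neuron by $C(P_n1_Iy^2)^{1/2}(k/n)^{1/(2c)}$. The label is centered and is a sum of $r$ independent terms, so $P_ny^2\le Cr$ with probability at least $1-C/n$. Summing over blocks by Cauchy–Schwarz,
$$V\le C\sqrt r\,(n/k)^{(c-1)/(2c)}\le r/8 .$$
Lemma 1 gives an interpolator of flatness at most $K(m/2)^{1-p}(r/8)^p<Km^{1-p}(r/2)^p$. ∎

### B.6 The Threshold: Proof of Theorem 5

By (9), every network computing $f^\star$ has $V\ge V^\star$. We construct an interpolator with $O(n)$ neurons and $V\le V^\star-n^{1-2c-o(1)}$. Since $2c-1<2$ and $m\ge n^3$, Lemma 1 then proves the theorem.

Write $t_i=\langle\theta_1^\star,x_i\rangle$. With probability tending to one, all of the following hold:

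- $|x_i|^2\in[d/2,2d]$ and $|\langle x_i,x_k\rangle|\le C\sqrt{d\log n}$ for all $i\ne k$;
- $1/(n\log n)\le|t_i|\le C\sqrt{\log n}$ for all $i$, and $\sum_i|t_i|^{c-2}\le n\log n$;
- some $i_0$ has $0<t_{i_0}\le(\log n)/n$;
- all $B_k(u_l^\star)$ lie in $[1/2,2]$.

**Splitting a neuron.** Replace the first teacher neuron by two neurons $\theta_1^\star\pm\Delta$ of half the weight, where $\Delta=t_{i_0}x_{i_0}/(2|x_{i_0}|^2)$. The preactivation moves by $t_{i_0}/2$ at $i_0$ and by $\tilde O(n^{-1}d^{-1/2})\le|t_i|/2$ elsewhere. So no preactivation changes sign.

Average over the two new neurons. Then $B_1$ increases by at most $\tilde O(n^{-2})$. Since $t^{2c-2}$ is strictly concave on $t>0$, no sample increases $B_2$, and sample $i_0$ decreases it by at least $t_{i_0}^{2c-2}/(Cn)$. The map $(B_1,B_2)\mapsto B$ is concave, so the cost drops by at least $n^{1-2c-o(1)}$.

By Taylor's theorem, the resulting residual vector $e\in\mathbb R^n$ has
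$$\|e\|_1=\tilde O\big(n^{-c}+1/(nd)\big)=\tilde O(n^{-c}).$$

**Repairing the residual.** Since $c<3/2$, we can choose $s$ with $1-1/c<s<1/3$. Let $T=n^s$, and fix an integer $N$ with $N(1/3-s)>1$. For $g\sim\mathcal N(0,I_d/d)$, define the mixture of neurons
$$h_i(x)=\sum_{k=0}^N(-1)^{N-k}\binom Nk\,\mathbb E_g\,\sigma\big(\langle g+kTx_i/|x_i|^2,x\rangle\big).$$

At any other sample, this is an $N$-th difference with step $\tilde O(n^{s-1/3})$ of a Gaussian smoothing of $\sigma$. That smoothing has bounded $N$-th derivative, so $\sum_{i'\ne i}|h_i(x_{i'})|=o(1)$.

At $x_i$, the value is $(1+o(1))T^c$ times the $N$-th difference of $k\mapsto k^c$. This difference is nonzero because $c$ is not an integer.

By Jensen's inequality and $T^{2c}\le n$, each $h_i$ has cost at most $C$. By diagonal dominance, some combination of the $h_i$ fits $e$ at cost at most
$$CT^{-c}\|e\|_1=\tilde O(n^{-c-sc}).$$
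Carathéodory's theorem, applied to the $n$ sample values and the cost, replaces this combination by at most $n+1$ neurons. Since $sc>c-1$, the repair costs polynomially less than the split saves. ∎

## C Technical Tools and Missing Proofs

### C.1 Proof of Lemma 2

It suffices to treat the model with biases. For $|\theta|=1$, write $\beta(b)=\bar B(\theta,b)$, so that $\beta(0)=1$. Hölder's inequality gives $\|\sigma(z_u)\|_p\le C\bar B(u)$. Using also (3), we obtain
$$\beta(b)\ge C^{-1}\Pr(Z+b>1)^{1/p},\qquad\|f\|_p\le CD. \tag{10}$$

Let $H_k(b)=\mathbb E[\sigma(Z+b)\mathrm{He}_k(Z)]$, where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. Then $H_k'=H_{k+1}$ and $|H_k|\le C_k\beta$. Homogeneity and Gaussian integration by parts give
$$H_{k+2}+bH_{k+1}=(c-k)H_k. \tag{11}$$

We construct two centered test functions $g_1,g_0$, and write $G_i(u)=P[g_i\sigma(z_u)]$. Both $G_i$ vanish on constant neurons.

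Put $k_0=\lfloor c\rfloor+1\ge2$. Call $j\in J_0$ a *mirror* neuron if $|u_j+u_l^\star|\le\varepsilon_0$ and $(-1)^{k_0}s_la_j>0$ for some $l$. Let $D_0'$ be the part of $D_0$ that comes from non-mirror neurons, and let $Q=\sum_lQ_l$.

**Step 1: first-order terms and mirror neurons.** Let $\theta_l^\dagger$ be the dual basis of the $\theta_l^\star$ within their span, and put $e_l(\theta)=\langle\theta_l^\dagger,\theta\rangle$. For $A_l,A_l'\in\mathbb R$ and $A_l''\in\mathbb R^d$, consider
$$G_1(\theta,b)=\sum_ls_l\,e_l(\theta)^2\big[A_lH_2(b)+\langle A_l'',\theta\rangle H_3(b)+A_l'\,e_l(\theta)^2H_4(b)\big].$$
At $\pm u_l^\star$, all terms except the $l$-th vanish together with their gradients. By (11), at $b=0$ we have $H_2,H_3>0$ and $H_2H_5-H_3H_4=-H_2H_3\ne0$. We can therefore choose bounded coefficients such that:

- $s_lG_1(u_l^\star)=\operatorname{sign}\alpha_l$ and $s_lG_1(-u_l^\star)=2(-1)^{k_0}$;
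- the projection of $s_l\nabla G_1(u_l^\star)$ onto $(u_l^\star)^\perp$ is a unit vector along the projection of $v_l$.

Indeed, $\langle A_l'',\theta_l^\star\rangle$ fixes the difference of the two values. Then $(A_l,A_l')$ fixes their sum and the $b$-derivative. The remaining components of $A_l''$ fix the tangential $\theta$-gradient.

For unit $\theta$ and a symmetric tensor $T$ of order $k$, the polynomial $g=\langle T,\mathrm{He}_k(x)\rangle$ satisfies
$$P[g\,\sigma(z_u)]=H_k(b)\langle T,\theta^{\otimes k}\rangle,\qquad\|g\|_2^2=k!\,\|T\|_F^2 .$$
The tensors needed for $G_1$ are symmetrizations of sums $\sum_l\theta_l^\dagger\otimes T_l$ with bounded $\|T_l\|_F$. By Assumption 1, they have norm at most $C\sqrt r$. So $G_1$ comes from a centered polynomial $g_1$ of degree at most four with $\|g_1\|_2\le C\sqrt r$.

Since $\sum_le_l(\theta)^2\le\kappa|\theta|^2$, we have $|G_1|\le C\beta$, and $G_1$ has bounded $C^2$ norm near each $\pm u_l^\star$. For small $\varepsilon_0$, mirror neurons thus satisfy $a_jG_1(u_j)\ge|a_j|\bar B(u_j)$. Also $|\langle v_l,u_l^\star\rangle|\le Q_l/2$. Hence (2) gives
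$$P[g_1f]\ge D-C(Q+D_0'). \tag{12}$$

**Step 2: localization.** Put $\vartheta=k_0-c\in(0,1]$ and $\Phi=H_{k_0}$. If $\vartheta=1$, then $\Phi$ is a positive multiple of $\phi$. Otherwise $\Phi(b)$ is a positive multiple of $\int_0^\infty z^{-\vartheta}\phi(z-b)\,dz$. In both cases $\Phi$ is positive and Lipschitz, tends to zero at $\pm\infty$, and satisfies $\Phi(b)\le Ce^{-b^2/2}$ for $b\le0$.

By (11), $\Phi''=-\vartheta\Phi$ at every critical point. So $\Phi$ has exactly one critical point $b_0$, which is a nondegenerate maximum.

Let $\omega>0$ be small. In this step, $o(1)$ refers to $\omega\to0$, uniformly in $d$ and $r$. Choose $b_\omega=b_0+O(\omega)$ with $\Phi'(b_\omega)=\omega\beta'(0)\Phi(b_\omega)$. Define
$$\chi(z)=\frac{\mathrm{He}_{k_0}(z/\omega-b_\omega)\,\phi(z/\omega-b_\omega)}{\omega^{c+1}\Phi(b_\omega)\,\phi(z)},\qquad g_0=\sum_ls_l\chi(z_l).$$
For fixed $\omega<1$, the function $\chi$ is Lipschitz and $\mathbb E\chi(Z)=0$. Gaussian integration by parts gives $G_0(\theta,b)=\sum_ls_l\mathcal K(\langle\theta,\theta_l^\star\rangle,b)$ for unit $\theta$, where
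$$\mathcal K(t,b)=t^{k_0}\Big(\frac\omega s\Big)^{\vartheta}\,\frac{\Phi\big((b+t\omega b_\omega)/s\big)}{\Phi(b_\omega)},\qquad s^2=t^2\omega^2+1-t^2 .$$
Note that $\mathcal K(1,0)=1$. We need three more properties.

*(K1) For fixed $\varepsilon>0$, we have $|\mathcal K(t,b)|\le o(1)\,t^2\beta(b)$ whenever $1-t^2+b^2\ge\varepsilon^2$.*

Since $s\le1$ and $p>1$, the tail bound on $\Phi$ and (10) give $\Phi((b+t\omega b_\omega)/s)\le C\beta(b)$. If $s\ge\sqrt\omega$, the factor $(\omega/s)^\vartheta$ is $o(1)$. Otherwise $|b|\ge\varepsilon/2$, and the argument of $\Phi$ has the sign of $b$ and magnitude at least $|b|/(2\sqrt\omega)$. Then that value of $\Phi$ is $o(1)\beta(b)$.

*(K2) $\mathcal K$ has the sign of $t^{k_0}$, and $|\mathcal K(t,b)|\le(1+o(1))\beta(b)$.*

We have $|\mathcal K|\le\Phi(b_0)/\Phi(b_\omega)=1+o(1)$. Use this near $b=0$, and (K1) elsewhere.

*(K3) If $\varepsilon_0$ is small and then $\omega$ is small, $\mathcal K(t,b)\le\beta(b)-\varepsilon^2$ whenever $\varepsilon^2:=2(1-t)+b^2\le\varepsilon_0^2$.*

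Put $X=(1-t^2)(1-\omega^2)/\omega^2\geq0$ and $Y=b/\omega$. Then $X+Y^2\ge\varepsilon^2/(4\omega^2)$, and
$$\mathcal K\le\Psi_\omega(X,Y):=(1+X)^{-\vartheta/2}\,\Phi\Big(\frac{Y+tb_\omega}{\sqrt{1+X}}\Big)\Big/\Phi(b_\omega).$$
Let $\Psi_0$ be the same expression with $t=1$ and with $b_0$ in place of $b_\omega$. Then $\Psi_\omega-\Psi_0\to0$ uniformly, and in $C^3$ near the origin. Outside any neighborhood of the origin, $\sup\Psi_0<1$. At the origin,
$$\Psi_\omega=1,\qquad\partial_Y\Psi_\omega=\omega\beta'(0),\qquad\partial_X\Psi_0=-\vartheta/2,\qquad\partial_Y^2\Psi_0=-\vartheta .$$
So there are constants $c_1,c_2>0$, independent of $\varepsilon_0$, such that for small $\omega$
$$\Psi_\omega\le1+\beta'(0)b-\tfrac\vartheta4(X+Y^2)\ \ \text{if }X+Y^2\le c_1,\qquad\Psi_\omega\le1-c_2\ \ \text{otherwise}.$$
Comparing with $\beta(b)\ge1+\beta'(0)b-Cb^2$ proves (K3).

We now sum over the neurons. On the ball about $u_l^\star$, the correlations with the other teacher directions are at most $1-1/(2\kappa)$ in absolute value. Since $k_0\ge2$ and $\sum_{l'}\langle\theta,\theta_{l'}^\star\rangle^2\le\kappa|\theta|^2$, the terms of $G_0$ with $l'\ne l$ have total $C^2$ norm $O(\omega^\vartheta)$ there. By (2) and (K3),
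$$L_l(\bar B-s_lG_0)\ge Q_l-o(1)D_l .$$
For $j\in J_0$, (K1) and (K2) bound $a_jG_0(u_j)$ from above. The bound is $(1+o(1))|a_j|\bar B(u_j)$ for a mirror neuron and $o(1)|a_j|\bar B(u_j)$ for any other. Therefore
$$\bar V-\|a^\star\|_1-P[g_0f]\ge Q+D_0'-o(1)D. \tag{13}$$

**Step 3: truncation.** The constant in (12) does not depend on $\omega$. Fix $\omega$ small and combine (12) with (13). For $g=g_0-g_1/C$, this gives
$$\bar V-\|a^\star\|_1\ge D/(2C)-|P[gf]| .$$
The function $g_0$ is $C\sqrt r$-Lipschitz, so (T3) gives $\|g\|_k\le Ck^2\sqrt r$. Let $M$ be $e$ times this bound, and let $p'$ be the conjugate exponent of $p$. For $k\ge p'$, (10) yields
$$|P[gf]|\le MP|f|+\|g1_{|g|>M}\|_{p'}\|f\|_p\le MP|f|+CMe^{-k/p'}D .$$
Take $k$ to be a large constant times $\log(3r)$. Then the last term is absorbed, and $M\le C\Lambda$. ∎

### C.2 Proof of Lemma 3

In this proof, $\lesssim$ hides a factor $C\ell^C$. We may assume that $\ell$ is large in terms of $\eta$.

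**The event.** We assume the following four statements.

(i) $|x_i|^2\in[d/2,2d]$ for all $i$. This fails with probability at most $2ne^{-d/16}$.

(ii) (T1) holds for the sets defined by restricting three preactivations and $|\tilde x|$ to intervals. This class has VC dimension $O(d)$.

(iii) $n^{-1}\sum_{i\in I}\langle v,\tilde x_i\rangle^2\lesssim\tau$ for all unit $v$ and all index sets with $|I|\le Cn\tau$. By (T3) and a union bound over $I$, this fails with probability at most $C/n$.

(iv) The gradient of $B_k-\bar B_k$ at $u_l^\star$ has norm at most $\eta$, for $k=1,2$ and all $l$. By Euler's identity, the same bound then holds for its value.

For (iv), the gradient averages $n$ centered i.i.d. vectors with covariance at most $CI$, whose norms have fourth moment at most $Cd^2$. Its squared norm therefore has mean at most $Cd/n$ and variance at most $Cd/n^2$. By Chebyshev's inequality and a union bound, (iv) fails with probability at most $C_\eta rd/n^2\le C_\eta/n$.

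Suppose $\psi$ is a product of at most three nonnegative factors. Suppose each factor has superlevel sets given by at most two intervals in a preactivation or in $|\tilde x|$. Let $\psi^M$ be the product after clipping each factor at $M$. Integrating (ii) over the superlevel sets gives
$$P_n\psi\ge(1-\eta/2)P\psi^M-CM^3\tau/\eta. \tag{14}$$

**Part (a).** Without biases there is nothing to prove. With biases, (ii) gives $P_n(z_u>0)\lesssim\tau$ for rare $u$. Apply Hölder's inequality with exponents $2c$, $2$ and $2c/(c-1)$, and use (i):
$$P_n\sigma(z_u)\le CB(u)\,P_n(z_u>0)^{(c-1)/(2c)}\lesssim\tau^{1/(2\gamma)}B(u).$$

**Part (b).** Normalize $|u|=1$. We first show that $\pi(u)\ge\tau$ implies $\bar B_k(u)\gtrsim\pi(u)$. If $b\ge0$, then $\bar B_k(u)\ge1/C$. If $b<0$, then $|b|/|\theta|\le\sqrt{2\ell}$. So $|\theta|\gtrsim1$, and Gaussian tail estimates give $P(z_u>|\theta|/\sqrt\ell)\ge\pi(u)/C$, which proves the claim.

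Apply (14) to the integrands of $B_1$ and $B_2$ with $M=\ell^C$. Clipping loses at most $\tau$ in expectation. If $C_1$ is large, every non-rare unit $u$ then satisfies
$$B_k(u)\ge(1-\eta)\bar B_k(u)\gtrsim\pi(u),\qquad\bar B(u)\gtrsim\pi(u)^{1/p}. \tag{15}$$
This proves (b).

**Part (c).** Write $u=u_l^\star+\Delta$, $v=\Delta/|\Delta|$ and $u_t=u_l^\star+t\Delta$. The first-order Taylor remainder of $B_k$ at $u_l^\star$ is
$$|\Delta|^2\int_0^1(1-t)P_n\psi_{k,t}\,dt.$$
The same formula holds for $\bar B_k$ with $P$. By (1), up to positive factors of constant order,
$$\psi_{1,t}=(\sigma^2)''(z_{u_t})\,z_v^2,\qquad\psi_{2,t}=\sigma''(z_{u_t})^2\,z_v^2\,|\tilde x|^2/d .$$
The Taylor formula is valid because $(\sigma'^2)'$ is locally absolutely continuous for $c>3/2$.

These functions are nonnegative, and since $q_0>2$ they have a uniformly bounded moment of order greater than one. So (14), with $M$ depending only on $\eta$ and $c$, gives $P_n\psi_{k,t}\ge P\psi_{k,t}-C\eta$. Consequently
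$$B_k=\bar B_k+Y_k+\Xi_k,\qquad\Xi_k\ge0,$$
where $Y_k$ is the first-order Taylor polynomial of $B_k-\bar B_k$ at $u_l^\star$, minus $C\eta|\Delta|^2$. By (iv), $\|Y_k\|_{C^2}\le C\eta$. For small $\varepsilon_0$ and $\eta$, we have $\bar B_k+Y_k\in[1/2,2]$. Set
$$X_l=(\bar B_1+Y_1)^{1/(2c)}(\bar B_2+Y_2)^{1/2}-\bar B,\qquad R_l=B-\bar B-X_l .$$
Then $\|X_l\|_{C^2}\le C\eta$, $R_l(u_l^\star)=0$ and $R_l\ge\min(\Xi_2,\sqrt{\Xi_2})/C$. This proves (c).

For use in (d), put $S(u,v)=P_n[\sigma''(z_u)^2z_v^2]$. By (i) and Cauchy–Schwarz,
$$|\Delta|^2\int_0^1(1-t)\sqrt{S(u_t,v)}\,dt\le C|\Delta|\sqrt{\Xi_2+|\Delta|^2}\le C\big(|\Delta|^2+R_l(u)\big). \tag{16}$$

**Part (d).** Consider two types of atoms, each with a *price*.

- *Type I:* $\psi=\sigma''(z_u)z_vz_{v'}$, where $u$ is in one of the teacher balls and $v,v'$ are unit vectors. The price is $1+\sqrt{S(u,v)}$.
- *Type II:* $\psi=\sigma(z_u)/\bar B(u)$, where $u$ is a non-rare unit vector. The price is $1+B(u)/\bar B(u)$.

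Equation (3) writes $f$ as a signed mixture of atoms with total price at most $C(D+R)$. For its first sum, use $c(c-1)\sigma(z)=\sigma''(z)z^2$, $(c-1)\sigma'(z)=\sigma''(z)z$ and $S(u_l^\star,u_l^\star)\le C$. For the second sum, use (16). For the third, use the definition of $R_0$.

Define clipped atoms $\bar\psi$ as follows. Clip $\sigma''$ at $\tau^{-1/q_0}$. Clip the linear factors of Type I, and the argument of $\sigma$ in Type II, at $\pm(1+2\sqrt\ell)$. Put $\delta_0=\tau^{1/(2\gamma)}$. Every non-rare $u$ satisfies
$$\sqrt\tau\,\pi(u)^{-1/(2c)}\le C\delta_0, \tag{17}$$
because $\pi(u)=1/2$ without biases and $\pi(u)\ge\tau$ with biases.

*The price covers the clipping error.* Let $A$ be the set where clipping acts. Then $PA\le C\tau$, and (ii) gives $P_nA\le C\tau$.

For Type I, Cauchy–Schwarz and (iii) give
$$P|\psi-\bar\psi|\le C\sqrt\tau,\qquad P_n|\psi-\bar\psi|\le\sqrt{S(u,v)\,P_n[z_{v'}^21_A]}\lesssim\sqrt{\tau S(u,v)} .$$

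For Type II, we have $PA\le2\tau^2$. So $P|\psi-\bar\psi|\le C\tau/\bar B(u)\lesssim\delta_0$, by (15) and (17). Using $c\,\sigma(z)=\sigma'(z)z$ together with (iii), (15) and (17),
$$P_n[\sigma(z_u)1_A]\lesssim\sqrt{\tau B_2(u)}=\sqrt\tau\,B_1(u)^{-1/(2c)}B(u)\lesssim\delta_0B(u).$$
Thus, for both types and under both $P$ and $P_n$, the clipping error is $\lesssim\delta_0$ times the price.

*The clipped atoms obey a uniform law.* By (15) and (17), they satisfy $\|\bar\psi\|_\infty\lesssim\delta_0/\tau$ and $\|\bar\psi\|_2\lesssim\delta_0/\sqrt\tau$.

Let $\epsilon_i$ be independent random signs. Apply (T1) to the pairs $(x_i,\epsilon_i)$, and integrate over the level sets of the factors. Except with probability $e^{-n\tau}\le\tau$, all atoms satisfy
$$|P_n\epsilon\bar\psi|\lesssim\int_0^{\tau^{-1/q_0}}\Big(\sqrt{\tau P(\sigma''(z_u)>t)}+\tau\Big)dt\lesssim\sqrt\tau\qquad\text{(Type I)},$$
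$$|P_n\epsilon\bar\psi|\lesssim\sqrt{\tau\pi(u)}\big/\bar B(u)\lesssim\delta_0\qquad\text{(Type II)}.$$
The first line uses $q_0>2$, and the second uses $1/p=1/2+1/(2c)$. On the exceptional event we use the bound on $\|\bar\psi\|_\infty$. Hence $\mathbb E\sup|P_n\epsilon\bar\psi|\lesssim\delta_0$.

Now apply symmetrization, contraction and (T2) with $t=n\tau$. With probability at least $1-1/n$,
$$P|\bar f|-P_n|\bar f|\lesssim\delta_0$$
for every $\bar f$ in the closed absolutely convex hull of the clipped atoms. In the same way, contraction and (T2) give $\sup|P_n\xi\bar\psi|\lesssim\delta_0$.

Apply these two bounds to the clipped version of the mixture $f$, and add the clipping errors. This proves (d) once $C_2$ is large enough. ∎
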